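# ON THE OPTIMAL CONVERGENCE FACTOR FOR NON-HERMITIAN SINGULAR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast a consistent, possibly singular, saddle point problem with a non-Hermitian positive definite leading block can be solved by products with the constraint matrix and its adjoint. Let $q\in(0,1)$ be the least norm of the shift-splitting iteration matrix of the leading block, and let a compact set $E\subset(0,\infty)$ contain the squared nonzero singular values of the preconditioned constraint matrix. The optimal convergence factor depends only on $q$ and $E$. It is the threshold of a scalar interpolation problem, and a multistep UPSS method attains it. Here a step is one round of simultaneous products, and optimality is meant in the worst case, with the leading block repeated arbitrarily often, among all randomized algorithms that know this block. When $E$ is an interval with Chebyshev factor $\rho_0$, the optimal factor is $\rho=(\rho_0+q)/(1+\rho_0q)$. In that case an explicit short recurrence, with one product of each kind per step, satisfies the Chebyshev bound $2\rho^k/(1+\rho^{2k})$ at every step, and no algorithm can guarantee less than $\rho^k$.

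**Keywords** Singular saddle point problem, UPSS method, semi-convergence, optimal convergence factor, bounded analytic interpolation.

**MSC(2020)** 65F10, 65Y20, 47A57.

## 1. Introduction

Mixed discretizations of incompressible flow and many equilibrium problems with linear constraints lead to the saddle point problem

$$\begin{bmatrix}A&B\\-B^*&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\-g\end{bmatrix},\tag{1.1}$$

see [6]. Here $A\in\mathbb C^{n\times n}$ is positive definite, that is, $H=\frac12(A+A^*)$ is Hermitian positive definite, and $B\in\mathbb C^{n\times m}$ with $m\le n$. The problem is singular when $\operatorname{rank}(B)<m$. We allow any rank and assume throughout that (1.1) is consistent. Then $x$ is unique, and $y$ is unique up to a vector in the null space of $B$.

Many variants of the Uzawa method [1] have been designed for (1.1). For Hermitian $A$, the parameterized Uzawa method with optimal parameters attains the Chebyshev factor of the preconditioned Schur complement, in both the nonsingular and the singular case [4, 27]. For non-Hermitian $A$ there are inexact Uzawa methods [7], the Uzawa-HSS method [26], the Uzawa-PSS method [9] and others. Dou, Yang and Wu [14] used the shift-splitting of [5] to obtain the following scheme.

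**Method 1.1** (The UPSS method). *Choose Hermitian positive definite matrices $P,Q$ and parameters $\alpha,\tau>0$, and iterate*

$$\begin{cases}x_{k+1}=x_k+2(\alpha P+A)^{-1}(f-Ax_k-By_k),\\ y_{k+1}=y_k+\tau Q^{-1}(B^*x_{k+1}-g).\end{cases}$$

Miao and Zhang [19] analysed its semi-convergence for singular problems. With experimentally tuned parameters, they found it faster than three competing methods. This raises the question of which method is the fastest once $P$ and $Q$ have been chosen, and how fast it is.

The answer involves two data. The first is

$$q=\min_{\alpha\in\mathbb C\setminus\{0\}}\big\|(\alpha P+A)^{-1}(\alpha P-A)\big\|_P ,\tag{1.2}$$

where $\|x\|_P^2=x^*Px$. Always $q<1$. We exclude the case $q=0$, in which $A$ is a multiple of $P$. The second is a nonempty compact set $E\subset(0,\infty)$ containing the nonzero eigenvalues of $Q^{-1}B^*P^{-1}B$. We write

$$\omega(t)=\frac{1+t}{1-t},\qquad \chi=\omega(q).$$

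A method with convergence factor $t$ needs about $\frac12\omega(t)\log(1/\epsilon)$ steps to reach accuracy $\epsilon$ when $t$ is near $1$.

In this paper, we prove the following results.

1. The optimal convergence factor is the number $\rho(E,q)$ of Definition 3.1, and a multistep UPSS method attains it (Theorems 3.1 and 4.2). Thus $A$ matters only through $q$. A non-Hermitian block has the same optimal factor as a Hermitian block with condition number $\chi^2$ relative to $P$.

2. If $E=[\lambda_1,\lambda_2]$ and $\kappa=\lambda_2/\lambda_1$, then
$$\rho(E,q)=\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1}=\frac{\rho_0+q}{1+\rho_0q},\qquad\rho_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
A UPSS method with variable parameters and one extra vector is within a factor $2$ of the least possible worst-case error at every step. For Hermitian $A$ it attains that error exactly (Theorems 2.1 and 4.1).

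3. For any $E$ and $q\ge\frac12$, the number $\omega(\rho(E,q))$ lies between $0.48\,d(E)\chi$ and $\sqrt3\,d(E)\chi$. Here $d(E)$ is the least degree of a residual polynomial bounded by $\frac12$ on $E$ (Theorem 4.3).

The upper bounds hold for each individual problem, in exact arithmetic. The lower bounds concern the worst $B$ in unbounded dimension, with a prescribed leading block repeated along the diagonal. A step may contain several simultaneous products with $B$, followed by several with $B^*$. The multistep method uses this freedom, while the method for intervals needs only one product of each kind.

The closest earlier results come from optimization. Matching upper and lower bounds are known for strongly convex minimization under affine constraints [18, 24] and for strongly monotone problems under consensus constraints [17]. They determine the number of steps up to a constant factor, for classes described by extreme eigenvalues or Lipschitz constants. Tight Peaceman–Rachford rates are known [8], but for (1.1) they require projections onto the constraint set. Ozaslan, Georgiou and Jovanović [22] design gradient methods for equality constraints by Nevanlinna–Pick interpolation, and our interpolation conditions are of the same kind as theirs. We add a degree restriction that counts products with $B$, and we prove a converse for all algorithms. To our knowledge, the exact factor for non-Hermitian problems was not known even for intervals.

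## 2. Semi-convergence of the Chebyshev-UPSS method

In this section $E=[\lambda_1,\lambda_2]$. We write $R(\cdot)$ for the range of a matrix, $\|\cdot\|$ for the Euclidean norm and $\mathbb T$ for the unit circle. Given $y_0$, let $(x_\star,y_\star)$ be the solution of (1.1) that minimizes $\|y_\star-y_0\|_Q$.

**Lemma 2.1.** *For a square matrix $G$ and $0<t<1$, the following are equivalent.*

(a) $\|(I-G)u\|\le t\|(I+G)u\|$ *for all $u$.*

(b) $(1-t^2)(\|u\|^2+\|Gu\|^2)\le2(1+t^2)\operatorname{Re}u^*Gu$ *for all $u$.*

(c) $\big\|G-\frac12(\omega(t)+\omega(t)^{-1})I\big\|\le\frac12(\omega(t)-\omega(t)^{-1})$.

*If they hold, then $G$ is positive definite and they also hold for $G^{-1}$.*

**Proof.** The centre and radius in (c) are $\frac{1+t^2}{1-t^2}$ and $\frac{2t}{1-t^2}$, and their squares differ by $1$. Squaring and expanding either (a) or (c) therefore gives (b). Condition (b) implies positive definiteness and is symmetric in $u$ and $Gu$. □

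Dividing $A$, $f$ and $y$ by a minimizer $\alpha$ of (1.2), we may assume that

$$\|(P+A)^{-1}(P-A)\|_P\le q.\tag{2.1}$$

In Sections 2 and 3, $q$ can be any number in $(0,1)$ satisfying (2.1). Put

$$\rho=\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1},\qquad\mu=\frac{\lambda_1}{\chi},\qquad L=\chi\lambda_2,\tag{2.2}$$

$$\theta=\frac{L-\mu}{\chi-\chi^{-1}},\qquad\eta=\frac{\lambda_2-\lambda_1}{\chi-\chi^{-1}},\qquad t_k=\frac1{\sqrt{\mu L}}\,\frac{1-\rho^{2k}}{1+\rho^{2k}}.$$

**Method 2.1** (The Chebyshev-UPSS method). *Given $y_0$, set $x_0=A^{-1}(f-By_0)$ and $w_0=y_0$. For $k=0,1,2,\ldots$, compute*

$$\begin{cases}x_{k+1}=x_k+2\big(\theta t_kP+(1-\eta t_k)A\big)^{-1}(f-Ax_k-By_k),\\[2pt] w_{k+1}=w_k+\dfrac{2}{1+Lt_k}(y_k-w_k),\\[6pt] \hat x_{k+1}=x_{k+1}+\chi^{-1}P^{-1}(f-Ax_{k+1}-Bw_{k+1}),\\[2pt] y_{k+1}=y_k+\dfrac{t_k+t_{k+1}}{1+\mu t_k}\Big(Q^{-1}(B^*\hat x_{k+1}-g)+\mu(w_{k+1}-y_k)\Big).\end{cases}$$

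Since $Bw_{k+1}$ is a combination of $Bw_k$ and $By_k$, a step needs one product with $B$ and one with $B^*$. The matrix $A^*$ is not used.

The proof below completes $B$ to an isometry, a device that O'Connor and Vandenberghe [21] used for the primal-dual hybrid gradient method. Acceleration of that method by variable parameters goes back to [10], and quadratic terms are redistributed in a related way in [8].

**Theorem 2.1.** *Assume (2.1), and let the nonzero eigenvalues of $Q^{-1}B^*P^{-1}B$ lie in $[\lambda_1,\lambda_2]$, where $\lambda_1>0$. Then Method 2.1 is well defined and converges to $(x_\star,y_\star)$ for every $y_0$. For all $k\ge0$,*

$$\max\Big\{\|y_k-y_\star\|_Q,\ \theta^{-1/2}\|A(x_{k+1}-x_\star)\|_{P^{-1}}\Big\}\le\frac{2\rho^k}{1+\rho^{2k}}\,\|y_0-y_\star\|_Q.\tag{2.3}$$

**Proof.** Replacing $A$ and $B$ by $P^{-1/2}AP^{-1/2}$ and $P^{-1/2}BQ^{-1/2}$, we may take $P=I$ and $Q=I$. Write $e_k=y_k-y_\star$, $\tilde x_k=x_k-x_\star$ and $\tilde w_k=w_k-y_\star$. By induction, $e_k$ and $\tilde w_k$ lie in $R(B^*)$. Let $K$ be the restriction of $B^*B$ to this space, so that $\lambda_1I\le K\le\lambda_2I$. Define

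$$V=\begin{bmatrix}\theta^{-1/2}B\\V_1\\V_2\end{bmatrix},\qquad V_1=\Big(\frac{K-\lambda_1I}{\chi(L-\mu)}\Big)^{1/2},\qquad V_2=\Big(\frac{\chi(\lambda_2I-K)}{L-\mu}\Big)^{1/2},$$

$$Z=\operatorname{diag}(\theta A^{-1}-\eta I,\ LI,\ \mu I).$$

Direct calculation gives $V^*V=I$ on $R(B^*)$ and

$$\theta A^{-1}-\eta I=\mu I+\theta(A^{-1}-\chi^{-1}I).\tag{2.4}$$

Lemma 2.1(c) for $A^{-1}$, together with (2.4), shows that $\|Z-\frac{L+\mu}2I\|\le\frac{L-\mu}2$. Since $\sqrt{L/\mu}=\omega(\rho)$, the matrix $G=Z/\sqrt{\mu L}$ satisfies Lemma 2.1 with $t=\rho$. In particular $I+t_kZ$ is nonsingular. Its first block is $(\theta t_kI+(1-\eta t_k)A)A^{-1}$, so the method is well defined.

Introduce an auxiliary sequence by $w'_0=e_0$ and $w'_{k+1}=w'_k+\frac2{1+\mu t_k}(e_k-w'_k)$, and put

$$u_k=\begin{bmatrix}-\theta^{-1/2}A\tilde x_k\\V_1\tilde w_k\\V_2w'_k\end{bmatrix},\qquad h_k=(I-t_kZ)u_k.$$

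Then $h_0=u_0=Ve_0$. The recurrences for $x_k$, $w_k$ and $w'_k$ state that $(I+t_kZ)(u_{k+1}-u_k)=2(Ve_k-u_k)$, or

$$(I+t_kZ)u_{k+1}=2Ve_k-h_k.\tag{2.5}$$

We claim that $V^*h_k=e_k$. This holds for $k=0$. Suppose it holds for $k$, and let $J=V^*Zu_{k+1}$. By (2.5), $V^*u_{k+1}=e_k-t_kJ$. Using (2.4), we obtain

$$\begin{aligned}(1+\mu t_k)J-\mu e_k&=V^*(Z-\mu I)u_{k+1}\\&=-B^*(I-\chi^{-1}A)\tilde x_{k+1}+\chi^{-1}(K-\lambda_1I)\tilde w_{k+1}\\&=-(B^*\hat x_{k+1}-g)-\mu\tilde w_{k+1}.\end{aligned}$$

The last line of the method thus reads $e_{k+1}=e_k-(t_k+t_{k+1})J=V^*h_{k+1}$, which proves the claim.

The right side of (2.5) is now $(2VV^*-I)h_k$, and $2VV^*-I$ is unitary. Hence

$$\|(I+t_kZ)u_{k+1}\|=\|h_k\|.\tag{2.6}$$

Write $\rho=e^{-\phi}$, $C_k=\cosh k\phi$ and $S_k=\sinh k\phi$, so that $t_kZ=(S_k/C_k)G$. For every $u$,

$$\begin{aligned}&\|C_ku+S_kGu\|^2-\|C_{k+1}u-S_{k+1}Gu\|^2\\&\qquad=\sinh((2k+1)\phi)\Big(2\cosh\phi\,\operatorname{Re}u^*Gu-\sinh\phi\,(\|u\|^2+\|Gu\|^2)\Big).\end{aligned}$$

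This is nonnegative by Lemma 2.1(b). Taking $u=u_{k+1}$ and using (2.6), we get $C_{k+1}\|h_{k+1}\|\le C_k\|h_k\|$. Therefore $\|h_k\|\le\|e_0\|/C_k$. Finally, $\|e_k\|\le\|h_k\|$ by the claim, and $\|u_{k+1}\|\le\|h_k\|$ by (2.6) and the positive definiteness of $Z$. These inequalities give (2.3). □

**Remark 2.1.** To keep the shifted matrix fixed, take $t_0=0$ and $t_k=1/\sqrt{\mu L}$ for $k\ge1$. The proof of (2.6) is unchanged. Lemma 2.1 gives $\|h_1\|\le(\omega(\rho)-1)\|e_0\|$ and $\|h_{k+1}\|\le\rho\|h_k\|$ for $k\ge1$. Thus (2.3) holds for this stationary method with the factor $2\rho^k/(1-\rho)$.

## 3. Semi-convergence of the multistep UPSS method

We now allow any nonempty compact $E\subset(0,\infty)$ and put $E_0=E\cup\{0\}$. In this section and the next, the problem is scaled so that $P=I$ and $Q=I$.

**Definition 3.1.** A number $\rho\in(0,1)$ is *admissible* for $(E,q)$ if there is a series

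$$\Psi(z,\lambda)=\sum_{j\ge0}p_j(\lambda)z^j,\qquad p_j\text{ a polynomial of degree at most }j,\tag{3.1}$$

that converges and satisfies $|\Psi|\le1$ for $|z|<1$ and $\lambda\in E_0$, and such that

$$\Psi(\rho,0)=q,\qquad\Psi(\rho,\lambda)=-q\quad(\lambda\in E).\tag{3.2}$$

The infimum of the admissible numbers is denoted by $\rho(E,q)$.

Theorem 4.2 will show that admissible numbers exist. Cauchy's estimate gives $|p_j|\le1$ on $E_0$, and the maximum principle gives $|p_0|<1$.

Let $D$ be the hyperbolic distance in the unit disc, normalized by $D(0,t)=\log\omega(t)$. Since $p_0$ is constant, the Schwarz–Pick lemma gives $D(q,-q)\le D(q,p_0)+D(p_0,-q)\le2D(0,\rho)$. Hence every admissible $\rho$ satisfies $\rho\ge q$.

**Lemma 3.1.** *Let $F_1\subset F_2\subset\cdots$ have dense union in $E$, and let $\rho_n\to\rho\in(0,1)$. Suppose that series $\Psi_n$ of the form (3.1) satisfy $|\Psi_n|\le1+1/n$ for $|z|<1$ and $\lambda\in F_n\cup\{0\}$, and satisfy (3.2) with $\rho_n,F_n$ in place of $\rho,E$. Then $\rho$ is admissible for $(E,q)$.*

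**Proof.** The $j$th coefficient of $\Psi_n$ is bounded by $1+1/n$ on $F_n\cup\{0\}$. For large $n$, this set either contains $j+1$ fixed points or equals $E_0$. Along a diagonal subsequence, each coefficient therefore converges uniformly on $E_0$ to a polynomial $p_j$ of degree at most $j$, with $|p_j|\le1$ on $E_0$. By dominated convergence, the limit series has the required properties for $\lambda\in\{0\}\cup\bigcup_nF_n$. It is continuous in $\lambda$, so it has them on $E_0$. □

Fix an admissible $\rho$ with its series, and define

$$c_j=\frac{\rho^j}{q}p_j,\qquad\gamma_j=c_j(0),\qquad s_j(\lambda)=\frac{\gamma_j-c_j(\lambda)}{2\lambda}.$$

Then $s_0=0$, and $s_j$ is a polynomial of degree less than $j$. By (3.2),

$$\sum_{j\ge0}\gamma_j=1,\qquad\sum_{j\ge1}s_j(\lambda)=\frac1\lambda\quad(\lambda\in E).\tag{3.3}$$

Moving the origin to $(A^{-1}(f-By_0),y_0)$, we may assume that $f=0$ and $y_0=0$.

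**Method 3.1** (The multistep UPSS method). *Set $v_0=0$. For $k=1,2,\ldots$, compute*

$$\begin{cases}y_k=\sum_{j=1}^ks_j(B^*B)(B^*v_{k-j}-g),\\[2pt] x_k=\big((1-\gamma_0)I+(1+\gamma_0)A\big)^{-1}\Big(\sum_{j=1}^k\gamma_jv_{k-j}-2By_k\Big),\\[2pt] v_k=(I-A)x_k.\end{cases}$$

The matrix to be inverted is the same in all steps. It equals $(I+A)-\gamma_0(I-A)$, which is nonsingular by (2.1) because $|\gamma_0|q=|p_0|<1$.

The iterate $y_k$ is a combination of the vectors $(B^*B)^l(B^*v_i-g)$ with $i+l<k$. Passing from $k$ to $k+1$ takes $k+1$ simultaneous products with $B$, one solve, and $k+1$ simultaneous products with $B^*$.

**Theorem 3.1.** *Assume (2.1), let the nonzero eigenvalues of $B^*B$ lie in $E$, and let $\rho$ be admissible for $(E,q)$. For every $\sigma\in(\rho,1)$, Method 3.1 satisfies*

$$\|x_k-x_\star\|+\|y_k-y_\star\|\le c\,\sigma^k\|y_0-y_\star\|,$$

*where $c$ depends only on $E,q,\rho,\Psi$ and $\sigma$.*

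**Proof.** Below, $c$ denotes varying constants of this kind. Set $x_0=0$, $u_k=(I+A)x_k$, and

$$u_\star=(I+A)x_\star=x_\star-By_\star,\qquad v_\star=(I-A)x_\star=x_\star+By_\star.$$

Write $\tilde u_k=u_k-u_\star$ and $\tilde v_k=v_k-v_\star$. By (2.1), $\|\tilde v_k\|\le q\|\tilde u_k\|$ and $\|v_\star\|\le q\|u_\star\|$. Since $u_\star=v_\star-2By_\star$, the second inequality gives $\|v_\star\|\le c\|y_\star\|$.

We have $B^*v_\star-g=B^*By_\star$ and $y_\star\in R(B^*)$. Hence (3.3) yields

$$y_k-y_\star=\sum_{j=1}^ks_j(B^*B)B^*\tilde v_{k-j}-\sum_{j>k}s_j(B^*B)B^*By_\star.\tag{3.4}$$

The second line of the method says that $u_k=\sum_{j=0}^k\gamma_jv_{k-j}-2By_k$. Subtract $u_\star=v_\star-2By_\star$, insert (3.4), and use $\gamma_jI-2Bs_j(B^*B)B^*=c_j(BB^*)$. As $|c_j|\le\rho^j/q$ on $E_0$, the result is

$$\tilde u_k=\sum_{j=0}^kc_j(BB^*)\tilde v_{k-j}+\xi_k,\qquad\|\xi_k\|\le c\rho^k\|y_\star\|.\tag{3.5}$$

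For $|z|\le1$ and $\lambda\in E_0$, the Schwarz–Pick lemma gives

$$\Big|\sum_jc_j(\lambda)\sigma^{-j}z^j\Big|=\frac{|\Psi(\rho z/\sigma,\lambda)|}{q}\le\frac\beta q,\qquad\beta=\frac{|p_0|+\rho/\sigma}{1+|p_0|\rho/\sigma}<1.$$

Let $|\tilde u|_N^2=\sum_{k\le N}\sigma^{-2k}\|\tilde u_k\|^2$. Diagonalizing $BB^*$ and applying Parseval's identity to (3.5), we obtain

$$|\tilde u|_N\le\frac\beta q|\tilde v|_N+c\|y_\star\|\le\beta|\tilde u|_N+c\|y_\star\|$$

for every $N$. Thus $\|\tilde u_k\|$ and $\|\tilde v_k\|$ are at most $c\sigma^k\|y_\star\|$. The theorem follows from $x_k-x_\star=\frac12(\tilde u_k+\tilde v_k)$ and (3.4). □

## 4. Optimality of the two methods

Fix a positive definite matrix $A_0$ that is not a multiple of $I$, and let $q$ be its number (1.2) with $P=I$. Let $\mathcal C(A_0,E)$ be the class of consistent problems (1.1) in which $A=A_0\otimes I_N$ for some $N$ and the nonzero eigenvalues of $B^*B$ lie in $E$. We take $y_0=0$.

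**Definition 4.1.** A *$k$-step algorithm* is given $A,f,g$ and has access to $B$ only through products. In each step it multiplies a batch of vectors by $B$ and then a batch of vectors by $B^*$. In the first step the batch for $B$ is empty, as $By_0=0$ is known. The batch sizes are bounded independently of the dimension. The vectors, and the final output $\hat y$, may be arbitrary measurable functions of the available information and of a random seed. We put

$$\varepsilon_k=\inf_{\text{algorithms}}\ \sup_{\mathcal C(A_0,E),\ y_\star\ne0}\frac{\mathbb E\|\hat y-y_\star\|}{\|y_\star\|}.$$

All operations with $A$ and $A^*$ are free in this model. The iterates $y_k$ of Methods 2.1 and 3.1 are outputs of $k$-step algorithms. So are the $k$th iterates of any Krylov method for the Schur complement. Multiplying $A_0$ by a nonzero scalar changes neither $q$ nor $\varepsilon_k$.

We need two known results.

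**Lemma 4.1** ([2]). *For every complex square matrix $A$,*

$$\min_{c\in\mathbb C}\|I-cA\|=\max_{\|x\|=1}\min_{c\in\mathbb C}\|x-cAx\|.$$

By Lemma 2.1(c), the left side equals $2q/(1+q^2)$ for $A=A_0$. Write $\cos(x,a)=|x^*a|/(\|x\|\|a\|)$. The unit sphere is connected and contains an eigenvector of $A_0$, so Lemma 4.1 gives

$$\{\cos(x,A_0x):x\ne0\}=\Big[\frac{1-q^2}{1+q^2},\,1\Big].\tag{4.1}$$

**Lemma 4.2** (Fejér–Riesz, [23]). *If $K(\zeta)=K_{-1}\zeta^{-1}+K_0+K_1\zeta$ is Hermitian positive semidefinite on $\mathbb T$, then $K(\zeta)=B(\zeta)B(\zeta)^*$ on $\mathbb T$ for a square matrix polynomial $B(\zeta)=B_0+\zeta B_1$.*

Call $B(\zeta)=B_0+\zeta B_1$ an *$E$-pencil* if the nonzero eigenvalues of $B(\zeta)^*B(\zeta)$ lie in $E$ for all $\zeta\in\mathbb T$. Put $B^\sharp(\zeta)=B_0^*+\zeta^{-1}B_1^*$, which equals $B(\zeta)^*$ on $\mathbb T$.

The next lemma reduces arbitrary algorithms to polynomial ones. Reductions of this type are due to Nemirovsky [20] for deterministic algorithms and to Chewi et al. [11] for randomized ones; see also [13]. We give a direct proof because $A$ is known to the algorithm here.

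**Lemma 4.3.** *Let $A_1=A_0\otimes I$ have order $n_1$, let $B(\zeta)$ be an $n_1\times m_1$ $E$-pencil with $m_1\le n_1$, and put $M=B^\sharp A_1^{-1}B$. Let $y(\zeta)\in R(B(\zeta)^*)$ on $\mathbb T$, and let $\nu$ be a finitely supported probability measure on $\mathbb T$. Then, for $k\ge1$,*

$$\varepsilon_k\|y\|_{L^2(\nu)}\ge\min_\Phi\|y-\Phi My\|_{L^2(\nu)},$$

*where $\Phi$ ranges over matrix Laurent polynomials with exponents in $[1-k,k-1]$.*

**Proof.** Let $\nu$ have $\ell$ atoms. Put $\mathcal H=L^2(\nu)\otimes\mathbb C^N$, let $U$ be multiplication by $\zeta$ on $\mathcal H$, and fix a unit vector $e\in\mathbb C^N$. Let $R_x,R_y$ be independent Haar distributed unitary operators on $\mathcal H$. Consider the problem with leading block $A_1\otimes I$, constraint matrix

$$\mathbf B=B_0\otimes R_xR_y^*+B_1\otimes R_xUR_y^*,$$

and data $f=0$, $g=-(I\otimes R_y)(My\otimes e)$. It belongs to $\mathcal C(A_0,E)$, and $y_\star=(I\otimes R_y)(y\otimes e)$.

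Run an algorithm on this problem. A product with $\mathbf B$ is evaluated by applying $R_y^*$ to $m_1$ vectors and then $R_x$ to $n_1$ vectors. A product with $\mathbf B^*$ uses $R_x^*$ and then $R_y$. At the end we also apply $R_y^*$ to the $m_1$ blocks of the output.

Reveal $R_x$ and $R_y$ only as these evaluations require. At each moment they are known on subspaces $\mathcal S_x$ and $\mathcal S_y$. Given the past, they are independent and uniformly distributed among the unitary operators with these restrictions. Initially $\mathcal S_x=\{0\}$, and $\mathcal S_y$ is spanned by the blocks $(My)_s\otimes e$.

When $R_y^*$ is applied to a vector, the component of the result orthogonal to $\mathcal S_y$ is zero or has a uniformly distributed direction. We may generate this direction by projecting a fresh standard Gaussian vector $\xi\in\mathcal H$. The result then lies in $\mathcal S_y+\mathbb C\xi$. The same applies to $R_x^*$.

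At most $T$ Gaussian vectors are needed, with $T$ independent of $N$. Draw them in advance, and let $\mathcal W\subset\mathbb C^N$ be the span of their values at the atoms of $\nu$. The space $L^2(\nu)\otimes\mathcal W$ is invariant under $U^{\pm1}$. Modulo this space, induction shows that after step $j$,

$$\begin{aligned}\mathcal S_x&\subset\operatorname{span}\{\zeta^i(My)_s\otimes e:\ 2-j\le i\le j-1,\ 1\le s\le m_1\},\\ \mathcal S_y&\subset\operatorname{span}\{\zeta^i(My)_s\otimes e:\ 1-j\le i\le j-1,\ 1\le s\le m_1\}.\end{aligned}$$

Indeed, a batch for $\mathbf B$ adds only vectors of $\mathcal S_y+U\mathcal S_y$ to $\mathcal S_x$, and a batch for $\mathbf B^*$ adds only vectors of $\mathcal S_x+U^{-1}\mathcal S_x$ to $\mathcal S_y$.

Hence the blocks of $(I\otimes R_y^*)\hat y$ agree with those of some $\Phi My\otimes e$ modulo $L^2(\nu)\otimes\mathcal W$. If $\Pi$ is the orthogonal projector onto $\mathcal W^\perp$, then

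$$\|\hat y-y_\star\|\ge\|\Pi e\|\min_\Phi\|y-\Phi My\|_{L^2(\nu)}.$$

The law of $\mathcal W$ is unitarily invariant and $\dim\mathcal W\le\ell T$. Thus $\mathbb E\|\Pi e\|\ge\mathbb E\|\Pi e\|^2\ge1-\ell T/N$. The worst-case error is at least the average over $R_x,R_y$, and we let $N\to\infty$. □

**Lemma 4.4.** *Let $0<\rho<1$ and let $B(\zeta)$ be an $E$-pencil. Let $y(\zeta)\in R(B(\zeta)^*)$ on $\mathbb T$, with $\zeta^ly(\zeta)$ a polynomial. Suppose that $a=B(\rho)y(\rho)\ne0$ and that some $x\ne0$ satisfies*

$$B^\sharp(\rho)x=0,\qquad\cos(x,a)\ge\frac{1-q^2}{1+q^2}.\tag{4.2}$$

*Then $\varepsilon_k\ge\rho^{k+l}\|y(\rho)\|/\max_{\mathbb T}\|y\|$ for all $k\ge1$.*

**Proof.** Append zero rows to $B(\zeta)$, $x$ and $a$ until the sizes are as in Lemma 4.3. By (4.1), there is $x'$ with $\|x'\|=\|x\|$ and $\cos(x',A_1x')=\cos(x,a)$. For a suitable scalar $c\ne0$, the pairs $(x,ca)$ and $(x',A_1x')$ have the same Gram matrix. So a unitary matrix $W$ maps the first pair to the second. Replace $B(\zeta)$ by the $E$-pencil $WB(\zeta)$. Since $A_1^{-1}Wa=c^{-1}Wx$, the new pencil satisfies $M(\rho)y(\rho)=0$.

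For $\Phi$ as in Lemma 4.3, $\zeta^{k+l}(y-\Phi My)$ is then a polynomial of bounded degree with value $\rho^{k+l}y(\rho)$ at $\rho$. Evaluation at $\rho$ is integration against the Poisson probability measure. By Carathéodory's theorem, a finitely supported probability measure $\nu$ gives the same integrals for polynomials up to that degree. Hence $\|y-\Phi My\|_{L^2(\nu)}\ge\rho^{k+l}\|y(\rho)\|$, and Lemma 4.3 applies. □

**Theorem 4.1.** *Let $E=[\lambda_1,\lambda_2]$ with $\lambda_1>0$, and let $\rho$ be given by (2.2). For every positive definite $A_0$ that is not a multiple of $I$, and every $k\ge1$,*

$$\rho^k\le\varepsilon_k\le\frac{2\rho^k}{1+\rho^{2k}}.$$

*If $A_0$ is Hermitian, the second inequality is an equality.*

**Proof.** The upper bound is Theorem 2.1. For the lower bound take $y\equiv1$ and the $E$-pencil

$$B(\zeta)=\frac12\begin{bmatrix}\sqrt{\lambda_1}\,(1+\zeta)\\ \sqrt{\lambda_2}\,(1-\zeta)\end{bmatrix}.$$

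Since $\omega(\rho)=\chi\sqrt\kappa$, the vector $a=B(\rho)$ is a multiple of $(\chi,1)^T$, and $B^\sharp(\rho)$ is a multiple of $(\chi,-1)$. The vector $x=(1,\chi)^T$ satisfies (4.2), because $2\chi/(1+\chi^2)=(1-q^2)/(1+q^2)$. Lemma 4.4 gives $\varepsilon_k\ge\rho^k$.

Now let $A_0$ be Hermitian. From $\min_c\|I-cA_0\|=2q/(1+q^2)$ we see that its condition number is $\chi^2$. Scale it to have extreme eigenvalues $\chi$ and $\chi^{-1}$, and place the two entries of $B(\zeta)$ along the corresponding eigenvectors. Then

$$M(\zeta)=\frac{L-\mu}2\Big(s-\frac{\zeta+\zeta^{-1}}2\Big),\qquad s=\frac{\rho+\rho^{-1}}2.$$

Put $\psi=1-\Phi M$. The function $\frac12(\psi(\zeta)+\psi(1/\zeta))$ is a polynomial of degree at most $k$ in $\frac12(\zeta+\zeta^{-1})$, with value $1$ at $s$.

Let $l_0,\ldots,l_k$ be the Lagrange polynomials for the nodes $\cos(j\pi/k)$. The numbers $l_j(s)$ alternate in sign, so $\sum_j|l_j(s)|=T_k(s)$, where $T_k$ is the Chebyshev polynomial. Let $\nu$ give mass $|l_j(s)|/(2T_k(s))$ to each of $e^{\pm ij\pi/k}$, adding the masses at coinciding points. Lagrange interpolation gives $1\le T_k(s)\int|\psi|\,d\nu$. By Lemma 4.3, $\varepsilon_k\ge1/T_k(s)=2\rho^k/(1+\rho^{2k})$. □

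For general $E$, we obtain the required pencil from the failure of the interpolation problem. The duality step follows the approach to Pick problems of Sarason [25] and of Cole, Lewis and Wermer [12]. The degree restriction in (3.1) is what makes the resulting matrix function have degree one.

**Lemma 4.5.** *If $\rho\in(0,1)$ is not admissible for $(E,q)$, then there exist $B(\zeta)$, $y(\zeta)$ and $x$ satisfying the hypotheses of Lemma 4.4.*

**Proof.** We proceed in four steps.

*Step I. Reduction to a finite set.* Let $\mathcal P$ be the space of finite sums of the form (3.1). For a finite set $F\subset E$ with $d$ elements, put $F_0=F\cup\{0\}$ and $X=\mathbb T\times F_0$. Let $r$ be the polynomial of degree at most $d$ with $r(0)=1$ and $r=-1$ on $F$. Define

$$\Psi_r(z,\lambda)=(z/\rho)^dr(\lambda)\in\mathcal P,\qquad\mathcal J=\{\Psi\in\mathcal P:\Psi(\rho,\cdot)=0\text{ on }F_0\}.$$

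Let $\Delta$ be the distance from $\Psi_r$ to $\mathcal J$ in $C(X)$. If $q\Delta\le1$ for every finite $F$, then Lemma 3.1 shows that $\rho$ is admissible. We can therefore fix $F$ with $\Delta>1/q$.

By the Hahn–Banach and Riesz theorems, there are a probability measure $\mathfrak m$ on $X$ and a unimodular function $h$ such that, in $L^2(\mathfrak m)$,

$$h\perp\mathcal J,\qquad\langle\Psi_r,h\rangle=\Delta.$$

*Step II. A matrix function of degree one.* Let $U$ and $\Lambda$ be multiplication by $z$ and by $\lambda$ on $L^2(\mathfrak m)$. Let $\mathcal M$ be the closure of $\mathcal P$. By (3.1),

$$U\mathcal M\subset\mathcal M,\qquad U\Lambda\mathcal M\subset\mathcal M.\tag{4.3}$$

As functions on $X$, we have $\mathcal P=z\mathcal P+\operatorname{span}\{(z\lambda)^j:0\le j\le d\}$. Hence $\mathcal N=\mathcal M\ominus U\mathcal M$ has dimension at most $d+1$. The spaces $U^j\mathcal N$, $j\in\mathbb Z$, are mutually orthogonal.

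By (4.3), $\Lambda\mathcal N\subset U^{-1}\mathcal M$. Also $\Lambda\mathcal N\perp U^2\mathcal M$, because $\Lambda$ is self-adjoint and $\Lambda U^2\mathcal M\subset U\mathcal M$. Therefore

$$\Lambda\mathcal N\subset U^{-1}\mathcal N\oplus\mathcal N\oplus U\mathcal N.$$

It follows that $\mathcal H_1=\bigoplus_{j\in\mathbb Z}U^j\mathcal N$ reduces both $U$ and $\Lambda$. Identify it with $L^2(\mathbb T;\mathcal N)$ by sending $\sum U^jn_j$ to $\sum n_j\zeta^j$. Then $\Lambda$ acts on $\mathcal H_1$ as multiplication by a matrix function

$$K(\zeta)=K_{-1}\zeta^{-1}+K_0+K_1\zeta,$$

which is Hermitian on $\mathbb T$. Moreover, $\prod_{\lambda\in F_0}(K(\zeta)-\lambda I)=0$ on $\mathbb T$, and hence for all $\zeta\ne0$. In particular, $\Sigma=r(K(\rho))$ satisfies $\Sigma^2=I$.

*Step III. The estimate $\|\Sigma\|>1/q$.* Let $h_1$ be the projection of $h$ onto $\mathcal M$, and write $h_1=n_0+Uh_2$ with $n_0\in\mathcal N$ and $h_2\in\mathcal M$. Since $(z-\rho)\mathcal P\subset\mathcal J$, every $u\in\mathcal M$ satisfies

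$$\langle u,h_2\rangle=\langle Uu,h_1\rangle=\rho\langle u,h_1\rangle.$$

Thus $h_2=\rho h_1$, so that $h_1=\sum_{j\ge0}\rho^jU^jn_0\in\mathcal H_1$ and $\|n_0\|\le(1-\rho^2)^{1/2}$.

Let $\varphi$ be the projection of the constant function $1\in\mathcal M$ onto $\mathcal H_1$. It contains no negative powers of $\zeta$ and has norm at most $1$, so $\|\varphi(\rho)\|\le(1-\rho^2)^{-1/2}$. The projection of $\Psi_r$ onto $\mathcal H_1$ is $(\zeta/\rho)^dr(K(\zeta))\varphi(\zeta)$, and the matrix factor here is a polynomial in $\zeta$. Pairing with $h_1$ evaluates this function at $\rho$. Hence

$$\frac1q<\Delta=\langle\Psi_r,h_1\rangle=\langle\Sigma\varphi(\rho),n_0\rangle\le\|\Sigma\|.$$

*Step IV. The pencil.* Choose $v$ with $\|v\|<q\|\Sigma v\|$, and put $x=\frac12(\Sigma v+v)$ and $a=\frac12(\Sigma v-v)$. Then $\|x-a\|<q\|x+a\|$, that is,

$$(1-q^2)(\|x\|^2+\|a\|^2)<2(1+q^2)\operatorname{Re}x^*a.$$

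So $x$ and $a$ are nonzero, and the inequality in (4.2) holds.

On $\mathbb T$ the eigenvalues of $K(\zeta)$ lie in $F_0$. By Lemma 4.2, $K=BB^\sharp$ for an $E$-pencil $B(\zeta)$. For $\zeta\in\mathbb T$, the matrix $\frac12(I+r(K(\zeta)))$ is the projector onto the null space of $B(\zeta)^*$. Hence $B^\sharp(I+r(K))$ vanishes identically, and $B^\sharp(\rho)x=0$.

Finally, $r(\lambda)-1$ is divisible by $\lambda$, so $a=K(\rho)b$ for some $b$. The function $y(\zeta)=B^\sharp(\zeta)b$ satisfies $B(\rho)y(\rho)=a$ and the remaining hypotheses, with $l=1$. □

We can now prove the main result.

**Theorem 4.2.** *Let $A_0$ be positive definite and not a multiple of $I$, and let $E\subset(0,\infty)$ be nonempty and compact. Then*

$$\lim_{k\to\infty}\varepsilon_k^{1/k}=\rho(E,q).$$

*The number $\rho(E,q)$ lies in $[q,1)$ and is admissible. With this value of $\rho$, Method 3.1 attains the optimal convergence factor on $\mathcal C(A_0,E)$.*

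**Proof.** Let $\rho_-$ and $\rho_+$ be the lower and upper limits of $\varepsilon_k^{1/k}$. Theorem 2.1, applied to an interval containing $E$, gives $\rho_+<1$.

If $\rho\in(0,1)$ is not admissible, Lemmas 4.5 and 4.4 give $\varepsilon_k\ge c\rho^k$ with $c>0$ independent of $k$. So every $\rho\in(\rho_-,1)$ is admissible, and $\rho(E,q)\le\rho_-$. On the other hand, Theorem 3.1 gives $\rho_+\le\rho(E,q)$.

Since $q\le\rho(E,q)<1$, Lemma 3.1 with $F_n=E$ shows that $\rho(E,q)$ is admissible. The last assertion follows from Theorem 3.1. □

Theorems 4.1 and 4.2 together give the formula for intervals stated in the introduction. For other sets we have the following estimates. Let $d(E)$ be the least degree of a real polynomial $p$ with $p(0)=1$ and $|p|\le\frac12$ on $E$.

**Theorem 4.3.** *Let $E\subset(0,\infty)$ be nonempty and compact, and let $0<q<1$.*

(i) *With $E_\chi=\{t\lambda:\lambda\in E,\ \chi^{-1}\le t\le\chi\}$,*

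$$\rho(E,q)\le\lim_{k\to\infty}\Big(\min_{p(0)=1,\ \deg p\le k}\ \max_{E_\chi}|p|\Big)^{1/k}.$$

(ii) $\omega(\rho(E,q))\le\sqrt3\,d(E)\chi$.

(iii) *If $q\ge\frac12$, then $\omega(\rho(E,q))\ge d(E)\chi/(3\log2)$.*

The right side of (i) is the usual conjugate gradient factor for the set $E_\chi$. Thus the asymptotic gain that this bound derives from clustered eigenvalues in Hermitian problems is also available in non-Hermitian ones.

**Proof.** (i) By Theorem 4.2 we may compute $\rho(E,q)$ with $A_0=\operatorname{diag}(\chi,\chi^{-1})$. Then $\chi^{-1}B^*B\le B^*A^{-1}B\le\chi B^*B$. By the Courant–Fischer theorem, the nonzero eigenvalues of the Hermitian matrix $B^*A^{-1}B$ lie in $E_\chi$. Polynomial iteration with this matrix gives the bound.

(ii) Let $d=d(E)$, with corresponding polynomial $p$. Then $1-p$ maps $0$ to $0$ and $E$ into $[\frac12,\frac32]$. Let $\rho'=\rho([\frac12,\frac32],q)$, with series $\Psi$, so that $\omega(\rho')=\sqrt3\chi$. The series $\Psi(z^d,1-p(\lambda))$ shows that $(\rho')^{1/d}$ is admissible for $(E,q)$. Since $\omega(t)=\coth(\frac12\log\frac1t)$ and $\tanh$ is concave on $[0,\infty)$, we have $\omega(t^{1/d})\le d\,\omega(t)$. This proves (ii).

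(iii) Let $\rho=\rho(E,q)$, with series $\Psi$. Define $\sigma$ by $\omega(\sigma)=3\omega(\rho)/\chi$. Since $\rho\ge q\ge\frac12$, we have $\frac12\le\sigma\le\rho$ and $D(\sigma,\rho)=D(\frac12,q)$. By (3.2) and the Schwarz–Pick lemma,

$$\operatorname{Re}\Psi(\sigma,0)\ge\tfrac12,\qquad-1\le\operatorname{Re}\Psi(\sigma,\lambda)\le-\tfrac12\quad(\lambda\in E).$$

We use Babenko's approximant [3], namely $b=\sum_{j<d}(\sigma^j-\sigma^{2d-j})p_j$, which has degree less than $d$. It satisfies

$$\Psi(\sigma,\lambda)-b(\lambda)=\sigma^d\sum_{j\ge0}\sigma^{|j-d|}p_j(\lambda).$$

The last sum is the Poisson integral at $\sigma$ of the boundary function $z^{-d}\Psi(z,\lambda)$. Its modulus is therefore at most $1$ on $E_0$.

Suppose that $\sigma^d\le\frac14$. Then $\frac34+\operatorname{Re}b$ is at least $1$ at $0$ and has modulus at most $\frac12$ on $E$. This contradicts the minimality of $d$. Hence $\sigma^d>\frac14$, and $\omega(\sigma)>\coth((\log2)/d)>d/\log2$. This proves (iii). □

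## 5. Examples

In this section we evaluate the results for the choice $P=H$ made in [19]. All figures are values of the formulas proved or derived here. No computer experiments are reported.

**Example 5.1.** Let $A=H+S$ be real, and put $\gamma=\|H^{-1/2}SH^{-1/2}\|>0$. The scaled block $A_0=I+H^{-1/2}SH^{-1/2}$ is normal, with extreme eigenvalues $1\pm i\gamma$. We have $\cos(x,A_0x)\ge(1+\gamma^2)^{-1/2}$, with equality when $x$ is the sum of unit eigenvectors for these two eigenvalues. By (4.1),

$$\chi=\gamma+\sqrt{1+\gamma^2},$$

and Lemma 2.1(b) shows that $\alpha=\sqrt{1+\gamma^2}$ attains (1.2). For $E=[\lambda_1,\lambda_2]$, Method 2.1 reduces the error in $y$ by a factor $\epsilon$ in at most $\lceil\frac12\chi\sqrt\kappa\log(2/\epsilon)\rceil$ steps.

In the convection-diffusion example of [19], $H=\nu\Delta_h$, where $\nu$ is the viscosity and $\Delta_h\ge16I$ is the discrete negative Laplacian. The central differences satisfy $|u^*Su|\le\sqrt2\,\|u\|(u^*\Delta_hu)^{1/2}$. Hence $\gamma\le1/(2\sqrt2\nu)$ and $\chi\le1+1/(\sqrt2\nu)$ on every mesh.

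**Example 5.2.** Keep this $A_0$ and $E=[\lambda_1,\lambda_2]$. We compare with methods whose iterates lie in the Krylov spaces of $B^*A^{-1}B$, such as the exact Uzawa method and full GMRES for the Schur complement.

Place each column of $B$ in its own copy of $A_0$, in the span of the two eigenvectors above. Then $(1+\gamma^2)B^*A^{-1}B$ can be any diagonal matrix with entries in

$$\{z:\lambda_1\le\operatorname{Re}z\le\lambda_2,\ |\operatorname{Im}z|\le\gamma\operatorname{Re}z\}.$$

This set contains the symmetric lens with vertices $\lambda_1,\lambda_2$ and half-angle $\vartheta=\arctan\gamma$. The function $((z-\lambda_1)/(z-\lambda_2))^{\pi/(2\pi-2\vartheta)}$ maps the exterior of the lens onto the right half-plane.

For normal matrices, the worst initial vector attains the polynomial minimax value [16]. The Bernstein–Walsh bound [15] then shows that these methods have worst-case error at least $\rho_K^k$, where

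$$\omega(\rho_K)=\kappa^{\pi/(2\pi-2\vartheta)}.$$

**Table 1.** Values of $\omega$, rounded to integers

| $\gamma$ | $\kappa$ | Chebyshev-UPSS | Schur complement Krylov methods (lower bound) |
|---|---|---|---|
| $1$ | $10^4$ | 241 | 464 |
| $1$ | $10^6$ | 2414 | 10000 |
| $\sqrt3$ | $10^4$ | 373 | 1000 |
| $\sqrt3$ | $10^6$ | 3732 | 31623 |

For every $\gamma>0$ the exponent $\pi/(2\pi-2\vartheta)$ exceeds $\frac12$. In the worst case, Krylov iteration on the Schur complement therefore loses a power of $\kappa$, while the Chebyshev-UPSS method attains the optimal factor.
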